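# RANDOMIZED APPROXIMATION OF THE PSEUDOSPECTRAL ABSCISSA AND RADIUS FROM A DIMENSION-INDEPENDENT NUMBER OF EXTREME EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guglielmi and Overton approximate the $\varepsilon$-pseudospectral abscissa of an $n\times n$ matrix by the spectral abscissas of a sequence of rank-one perturbations. Their method gives lower bounds and may stop at a local maximizer. We ask how many spectral abscissas suffice for a global guarantee. The pseudospectral abscissa is the maximum, over one real frequency, of the spectral abscissa of a matrix of order $2n$ that inherits the sparsity of the original. Our main result is a sharp integral inequality for this function of the frequency, valid for every matrix and every $\varepsilon>0$. It implies that $k+1$ spectral abscissas on a randomly shifted grid have expected error at most $\pi\ell/(4k)$, where $\ell$ is the height of the field of values. Likewise, $k$ spectral radii at randomly rotated angles give the pseudospectral radius with expected relative error at most $1/k$. Among abscissa bounds that use this matrix family and are uniform in $\varepsilon$, the order $1/k$ is optimal. We also obtain upper bounds that hold with a prescribed probability, and a local iteration that converges quadratically under nondegeneracy assumptions. Costs are counted in exact computations of extreme eigenvalues.

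**Key words.** pseudospectrum, spectral abscissa, spectral radius, subharmonic function, randomized algorithm, sparse matrix

**AMS subject classifications.** 15A18, 65F15, 65K05, 31A05

## 1. Introduction

The stability of $\dot x=Ax$ is decided by the spectral abscissa $\alpha(A)$, the largest real part of an eigenvalue of $A\in\mathbb C^{n\times n}$. That of $x_{k+1}=Ax_k$ is decided by the spectral radius $\rho(A)$. Both numbers can mislead when $A$ is far from normal, and one then turns to the $\varepsilon$-pseudospectrum [TE05],

$$\Lambda_\varepsilon(A)=\bigcup_{\|E\|\le\varepsilon}\Lambda(A+E)=\{z\in\mathbb C:\sigma_n(A-zI)\le\varepsilon\}.$$

Here $\Lambda$ denotes the spectrum, $\|\cdot\|$ the spectral norm, and $\sigma_n$ the smallest singular value. The pseudospectral abscissa $\alpha_\varepsilon(A)$ and radius $\rho_\varepsilon(A)$ are the largest real part and the largest modulus attained in this set.

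The criss-cross algorithm of Burke, Lewis, and Overton [BLO03], which builds on work of Byers [Bye88], computes $\alpha_\varepsilon(A)$ globally. Mengi and Overton [MO05] treat the radius, and Benner and Mitchell [BM19] extend and accelerate both methods. All of these rely on full eigenvalue computations of order $2n$.

For large sparse matrices, Guglielmi and Overton [GO11] proposed using only rightmost eigenvalues and their eigenvectors. They generate lower bounds $\alpha(A+\varepsilon y_kx_k^*)$, prove local linear convergence for small $\varepsilon$, and exhibit convergence to a point that is only locally rightmost. Later developments include the differential equations of Guglielmi and Lubich [GL11], the locally superlinear subspace methods of Kressner and Vandereycken [KV14], and the initialization strategies of Ahmed and Mengi [AM25], who describe the available large-scale methods as locally convergent at best. The global result of Meerbergen, Mengi, Michiels, and Van Beeumen [MMMV17] assumes a known bound on second derivatives of a singular value function. One can also sample $\sigma_n$ on a grid, but Lipschitz continuity of $\sigma_n$ only converts the mesh width into an error in $\varepsilon$, and so calls for a mesh finer than $\varepsilon$.

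It is observed in [GO11] that a modest number of spectral abscissas usually suffices. This suggests a question. *Is there a number of spectral abscissa computations, independent of $n$, of $\varepsilon$, and of eigenvalue conditioning, that determines $\alpha_\varepsilon(A)$ to a given accuracy relative to the size of $A$?*

For deterministic methods based on rank-one perturbations the answer is no (Theorem 5.2). We show that it is yes if we use one random number and the matrices

$$M(\omega)=\begin{pmatrix}A-i\omega I&\varepsilon I\\ \varepsilon I&A^*+i\omega I\end{pmatrix},\qquad f(\omega)=\alpha(M(\omega)).\tag{1.1}$$

A product with $M(\omega)$ costs one product with $A$ and one with $A^*$.

The matrix itself is not new. Up to a factor $i$ and trivial rearrangements, it is the matrix of the horizontal search in [BLO03], where its *real* eigenvalues locate the boundary of $\Lambda_\varepsilon(A)$ on the line $\operatorname{Im}z=\omega$. We use its *rightmost* eigenvalue, real or not, even when that line misses the pseudospectrum. An elementary argument gives $\alpha_\varepsilon(A)=\max_{\omega\in\mathbb R}f(\omega)$. Our main theorem states that, if $\omega_*$ is the imaginary part of a rightmost point of $\Lambda_\varepsilon(A)$, then

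$$\int_{-\infty}^{\infty}\frac{\alpha_\varepsilon(A)-f(\omega)}{(\omega-\omega_*)^2}\,d\omega\le\pi .\tag{1.2}$$

Thus, although $f$ need not be Lipschitz, on average it falls from its maximum no faster than a function with a universal Lipschitz constant. To our knowledge, neither (1.2) nor the resulting error bounds have appeared before. Throughout, we count eigenvalue computations and assume that they are exact. We do not analyze the work done inside an eigensolver.

Section 2 derives the variational formula and section 3 proves (1.2). Section 4 turns the inequality into algorithms, and section 5 gives lower bounds on their cost and on that of methods based on perturbations of $A$. Section 6 treats local convergence, and section 7 the pseudospectral radius.

## 2. Basic results and an example

Fix $\varepsilon>0$. Write $\sigma(z)=\sigma_n(A-zI)$ and $\alpha_\varepsilon=\alpha_\varepsilon(A)$, and let $z_*=\alpha_\varepsilon+i\omega_*$ be any rightmost point of $\Lambda_\varepsilon(A)$. By continuity, $\sigma(z)\ge\varepsilon$ whenever $\operatorname{Re}z\ge\alpha_\varepsilon$. In particular, $\sigma(z_*)=\varepsilon$.

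**Lemma 2.1.** *Suppose that $z_+,z_-\in\mathbb C$ and $(x,y)\ne(0,0)$ satisfy*

$$(z_+I-A)x=\varepsilon y,\qquad (z_-I-A)^*y=\varepsilon x.\tag{2.1}$$

*Then $\sigma(z_+)\sigma(z_-)\le\varepsilon^2$. Hence at least one of $z_+$ and $z_-$ lies in $\Lambda_\varepsilon(A)$.*

*Proof.* If one of $x,y$ vanishes, so does the other. Thus both are nonzero, and (2.1) gives $\sigma(z_+)\le\varepsilon\|y\|/\|x\|$ and $\sigma(z_-)\le\varepsilon\|x\|/\|y\|$. ∎

The algorithms use only real frequencies, but the analysis needs (1.1) for complex $\omega$ as well. With $J=\begin{pmatrix}0&I\\I&0\end{pmatrix}$ we have

$$JM(\omega)^*J=M(\bar\omega).\tag{2.2}$$

**Theorem 2.2.** *For all $\omega\in\mathbb C$,*

$$f(\bar\omega)=f(\omega),\qquad f(\omega)\le\alpha_\varepsilon+|\operatorname{Im}\omega|,\qquad f(\omega_*)=\alpha_\varepsilon.\tag{2.3}$$

*In particular, $\alpha_\varepsilon=\max_{\omega\in\mathbb R}f(\omega)$. Moreover, $\omega_*$ lies between the extreme eigenvalues of $(A-A^*)/(2i)$.*

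*Proof.* The symmetry follows from (2.2). The vector $(x,y)$ is an eigenvector of $M(\omega)$ for the eigenvalue $\mu$ exactly when (2.1) holds with

$$z_+=\mu+i\omega,\qquad z_-=\bar\mu+i\bar\omega.\tag{2.4}$$

Since $\operatorname{Re}z_\pm=\operatorname{Re}\mu\mp\operatorname{Im}\omega$, Lemma 2.1 gives the inequality.

A pair $x,y$ of unit singular vectors of $z_*I-A$ for the singular value $\varepsilon$ satisfies (2.1) with $z_+=z_-=z_*$. So $\alpha_\varepsilon$ is an eigenvalue of $M(\omega_*)$, and $f(\omega_*)=\alpha_\varepsilon$.

For this $x$, the difference $\|(zI-A)x\|^2-|z-x^*Ax|^2$ does not depend on $z$. The disk with center $x^*Ax$ and radius $|z_*-x^*Ax|$ therefore lies in $\Lambda_\varepsilon(A)$. As $z_*$ is rightmost, $\omega_*=\operatorname{Im}(x^*Ax)$, which proves the last claim. ∎

For real $\omega$, the lower bound $f(\omega)$ comes with a rank-one perturbation of the kind used in [GO11]. Indeed, by (2.1), the matrix

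$$A+\varepsilon\,\frac{yx^*}{\max(\|x\|,\|y\|)^2}$$

has $z_+$ or $z_-$ as an eigenvalue, and both points have real part $f(\omega)$ when $\mu$ is rightmost.

**Example 2.3.** Let $A=\begin{pmatrix}\lambda&\nu\\0&\lambda\end{pmatrix}$ with $\nu\ge0$. Put $m=\mu-\operatorname{Re}\lambda$ and $s=\omega-\operatorname{Im}\lambda$. A direct computation gives

$$\det(\mu I-M(\omega))=(m^2+s^2-\varepsilon^2)^2-\varepsilon^2\nu^2 .$$

Hence, for real $\omega$,

$$f(\omega)=\operatorname{Re}\lambda+\sqrt{\max(R^2-s^2,0)},\qquad R=\sqrt{\varepsilon^2+\varepsilon\nu}.\tag{2.5}$$

In particular, $\alpha_\varepsilon=\operatorname{Re}\lambda+R$ and $\omega_*=\operatorname{Im}\lambda$. The function $f$ is not Lipschitz at $s=\pm R$.

## 3. A sharp integral inequality

We use Vesentini's theorem [Ves68], [Ran95, section 6.4]: if $T(\zeta)$ is a holomorphic matrix function, then $\log\rho(T(\zeta))$ is subharmonic. Since $f(\omega)=\log\rho(\exp M(\omega))$, the continuous function $f$ is subharmonic on $\mathbb C$.

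The next lemma is a limiting form of Carleman's classical formula. Its counterpart for entire functions of exponential type belongs to the theory of the logarithmic integral [Koo88]. We give a direct proof.

**Lemma 3.1.** *Let $u:\mathbb C\to[-\infty,\infty)$ be continuous and subharmonic, with*

$$u(\bar\zeta)=u(\zeta),\qquad u(\zeta)\le|\operatorname{Im}\zeta|,\qquad u(0)=0 .$$

*Then $\int_{\mathbb R}-u(s)\,s^{-2}\,ds\le\pi$.*

*Proof.* In the upper half-plane, $v(\zeta)=\operatorname{Im}\zeta-u(\zeta)$ is nonnegative and superharmonic, with boundary values $-u$. Symmetry and the submean inequality at $0$ give $\int_0^\pi u(re^{it})\,dt\ge0$ for every $r>0$. Therefore

$$\int_0^\pi v(re^{it})\,dt\le 2r.\tag{3.1}$$

Let $\psi$ be a continuous real function on $\mathbb R$, compactly supported in $\mathbb R\setminus\{0\}$, with $0\le\psi\le-u$. Its Poisson integral is continuous on the closed half-plane and vanishes at infinity. By the minimum principle,

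$$v(re^{it})\ge\frac{r\sin t}{\pi}\int_{\mathbb R}\frac{\psi(s)}{|s-re^{it}|^2}\,ds,\qquad 0<t<\pi .$$

Insert this in (3.1), divide by $r$, and let $r\to0$. The inner integral converges uniformly in $t$, because $\psi$ vanishes near $0$. We obtain

$$\frac2\pi\int_{\mathbb R}\frac{\psi(s)}{s^2}\,ds\le2 .$$

Now let $\psi$ increase to $-u$ on $\mathbb R\setminus\{0\}$ and apply monotone convergence. ∎

**Theorem 3.2.** *For every square matrix $A$, every $\varepsilon>0$, and every rightmost point $\alpha_\varepsilon+i\omega_*$ of $\Lambda_\varepsilon(A)$, the function $D(s)=\alpha_\varepsilon-f(\omega_*+s)$ is nonnegative on $\mathbb R$ and satisfies*

$$\int_{-\infty}^\infty\frac{D(s)}{s^2}\,ds\le\pi.\tag{3.2}$$

*Equality holds for all the matrices of Example 2.3.*

*Proof.* By (2.3), Lemma 3.1 applies to $u(\zeta)=f(\omega_*+\zeta)-\alpha_\varepsilon$. For (2.5), the substitution $s=Rt$ turns the integral into

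$$2\int_0^1\frac{dt}{1+\sqrt{1-t^2}}+2\int_1^\infty\frac{dt}{t^2}=2\Big(\frac\pi2-1\Big)+2=\pi.\qquad∎$$

The nonreal eigenvalues are essential here. In Example 2.3, the matrix $M(\omega)$ has no real eigenvalue once $|s|>R$, and $R$ can be arbitrarily small.

## 4. Global algorithms

Let $[a,b]$ be an interval of length $\ell>0$ known to contain $\omega_*$. By Theorem 2.2, any interval containing the spectrum of $(A-A^*)/(2i)$ will do. Thus $\ell$ can be taken to be the height of the field of values, which is at most $2\|A\|$. If that height is zero, one evaluation of $f$ is exact.

We begin with a rule whose evaluations can all be made in parallel.

**Theorem 4.1.** *Let $k\ge1$ and $h=\ell/k$, and let $\xi$ be uniformly distributed in $[0,h)$. Set*

$$L=\max_{0\le j\le k}f\Big(a-\frac h2+\xi+jh\Big).$$

*Then $L\le\alpha_\varepsilon$ always, and*

$$\mathbb E(\alpha_\varepsilon-L)\le\frac{\pi\ell}{4k}.$$

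*Proof.* The first claim follows from Theorem 2.2. Exactly one grid point lies in $[\omega_*-h/2,\omega_*+h/2)$, and it is uniformly distributed there. By (3.2),

$$\mathbb E(\alpha_\varepsilon-L)\le\frac1h\int_{-h/2}^{h/2}D(s)\,ds\le\frac h4\int_{-h/2}^{h/2}\frac{D(s)}{s^2}\,ds\le\frac{\pi h}4.\qquad∎$$

Inequality (3.2) controls all scales at once, and this allows adaptive refinement with upper bounds. The scheme below is the usual branch and bound of Lipschitz optimization [Shu72], which needs regularity only at the maximizer [Mun11]. The new feature is that its constant $\tau$ is the same for all matrices.

**Algorithm G.** Choose $\delta\in(0,1)$, set $\tau=\pi/(3\delta)$, and draw $\xi$ uniformly from $[0,\ell)$. Put $h_m=2^{-m}\ell$. The cells of level $m$ are the intervals $[\xi+jh_m,\xi+(j+1)h_m)$, $j\in\mathbb Z$, that meet $[a,b]$. All cells of level $0$ are active.

For $m=0,1,\dots$:

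1. Evaluate $f$ at the midpoint of each active cell of level $m$.
2. Let $L_m$ be the largest value found so far, and set $U_m=L_m+\tau h_m$.
3. Retain the active cells whose midpoints $\omega$ satisfy $f(\omega)+\tau h_m\ge L_m$. Activate the cells of level $m+1$ contained in them.

**Theorem 4.2.** *For every $A$ and every $\varepsilon>0$, Algorithm G satisfies $L_m\le\alpha_\varepsilon$ for all $m$. With probability at least $1-\delta$,*

$$L_m\le\alpha_\varepsilon\le U_m\quad\text{for all }m\text{ simultaneously}.$$

*For $0<\eta\le\tau\ell$, it reaches $U_m-L_m\le\eta$ after at most $2\pi\ell/(\delta\eta)$ evaluations of $f$.*

*Proof.* The lower bounds again follow from Theorem 2.2. Let $\omega_*+s_m$ be the midpoint of the cell of level $m$ that contains $\omega_*$. Then $s_m$ is uniformly distributed in $(-h_m/2,h_m/2]$. Let $\mathcal S$ be the event that $D(s_m)\le\tau h_m$ for all $m$. By Markov's inequality,

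$$1-\mathbb P(\mathcal S)\le\sum_{m\ge0}\frac1{\tau h_m^2}\int_{|s|\le h_m/2}D(s)\,ds=\frac1\tau\int_{\mathbb R}D(s)\sum_{m:\,h_m\ge2|s|}h_m^{-2}\,ds .$$

The inner sum is geometric and is at most $\frac43(2|s|)^{-2}=1/(3s^2)$. Hence (3.2) gives $1-\mathbb P(\mathcal S)\le\pi/(3\tau)=\delta$.

On $\mathcal S$ we have $f(\omega_*+s_m)+\tau h_m\ge\alpha_\varepsilon\ge L_m$ for all $m$. By induction, the cell containing $\omega_*$ is active and retained at every level. Consequently $L_m\ge f(\omega_*+s_m)$, and so $U_m\ge\alpha_\varepsilon$.

Level $j$ has $2^j+1$ cells, so levels $0,\dots,m$ require at most $2^{m+1}+m\le3\cdot2^m$ evaluations. The first $m$ with $\tau h_m\le\eta$ satisfies $2^m\le2\tau\ell/\eta$. This gives the stated count. ∎

The dependence on $\delta$ can be made logarithmic. Run the algorithm $t$ times independently with $\delta=1/2$, and take the largest lower bound and the largest upper bound. The gap is unchanged, and the upper bound fails with probability at most $2^{-t}$.

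Pruning helps when the maxima are nondegenerate. Suppose that $\alpha_\varepsilon-f(\omega)\ge\gamma\operatorname{dist}(\omega,\Omega)^2$ on $[a-\ell/2,b+\ell/2]$, for a finite set $\Omega$ and some $\gamma>0$. On $\mathcal S$, every retained midpoint satisfies $f(\omega)\ge\alpha_\varepsilon-2\tau h_m$, and so lies within $(2\tau h_m/\gamma)^{1/2}$ of $\Omega$. Only $O(h_m^{-1/2})$ cells are then retained at level $m$, and the total cost is $O(\eta^{-1/2})$, with a constant that now depends on the problem.

*Remark 4.3.* The same results hold for the spectral value sets used in $H_\infty$ computations [GGO13, BM19], in the case of no feedthrough term. Let $G(z)=C(zI-A)^{-1}B$, and replace $\Lambda_\varepsilon(A)$ by $\Lambda(A)\cup\{z:\|G(z)\|\ge1/\varepsilon\}$. Assume that the rightmost point $z_*$ is not an eigenvalue of $A$. Replace the upper and lower off-diagonal blocks of $M(\omega)$ by $\varepsilon BB^*$ and $\varepsilon C^*C$. Then (2.2) still holds. If neither point in (2.4) is an eigenvalue of $A$, an eigenvector $(x,y)$ satisfies

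$$Cx=\varepsilon G(z_+)B^*y\ne0,\qquad B^*y=\varepsilon G(z_-)^*Cx,$$

so $\varepsilon^2\|G(z_+)\|\|G(z_-)\|\ge1$. Next, let $u,v$ be left and right singular vectors for $\|G(z_*)\|=1/\varepsilon$. Then $x=(z_*I-A)^{-1}Bv$ and $y=(z_*I-A)^{-*}C^*u$ form an eigenvector of $M(\omega_*)$ for the eigenvalue $\operatorname{Re}z_*$. This proves (2.3), and with it (3.2) and Theorems 4.1 and 4.2, for any interval containing $\omega_*$.

## 5. Lower bounds on the cost

We first show that the order $\ell/k$ cannot be improved uniformly in $\varepsilon$ by any method that samples $M(\omega)$. In this section, if a rightmost eigenvalue or eigenvector is not unique, any valid one may be returned.

**Theorem 5.1.** *Let $k\ge1$, $\ell>0$, and $\varepsilon=\ell/(16k)$. Consider any method, possibly adaptive and randomized, that accesses $A$ only through rightmost eigenvalues and eigenvectors of $M(\omega)$ at $k$ real frequencies. There is a $3\times3$ matrix with $\omega_*\in[0,\ell]$ on which its expected absolute error is at least $\ell/(64k)$.*

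*Proof.* Put $R=4\varepsilon$ and $\nu=15\varepsilon$, so that $R^2=\varepsilon^2+\varepsilon\nu$. For $t\in[0,\ell]$ let

$$A_t=(0)\oplus\begin{pmatrix}-R/2+it&\nu\\0&-R/2+it\end{pmatrix},\qquad \widehat A=\operatorname{diag}(0,-R/2,-R/2).$$

By Example 2.3, $\alpha_\varepsilon(A_t)=R/2$ and $\alpha_\varepsilon(\widehat A)=R/4$.

In both cases $M(\omega)$ splits, after a permutation, into two summands. The first is common to all these matrices and has nonnegative spectral abscissa. By (2.5), the second has negative spectral abscissa for $\widehat A$, and also for $A_t$ when $|\omega-t|\ge R$.

Fix the random choices of the method and run it on $\widehat A$. The values of $t$ within distance $R$ of a queried frequency form a set of measure at most $2Rk=\ell/2$. For every other $t$, the method can be given the same answers on $A_t$, and its errors on $\widehat A$ and $A_t$ then sum to at least $R/4$. Averaging over $t$ and over the random choices, the two expected errors sum to at least $R/8$. Some matrix therefore has expected error at least $R/16=\ell/(64k)$. ∎

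The next result explains why we left the class of perturbations $A+E$.

**Theorem 5.2.** *Let $\varepsilon=1$.*

(a) *Suppose that a deterministic method accesses $A$ only through rightmost eigenvalues, with right and left eigenvectors, of $k$ adaptively chosen matrices $A+y_jx_j^*$, where $\|y_jx_j^*\|\le1$. If $n\ge2k+3$, its error is at least $1/2$ on some matrix of norm at most $27$.*

(b) *Let $n\ge3$, and let $E_1,\dots,E_k$ be random $n\times n$ matrices of arbitrary rank and norm at most $1$, whose distribution does not depend on $A$. There is a matrix with $\|A\|=8$ and $\alpha_\varepsilon(A)=3$ for which*

$$\mathbb P\Big(\max_j\alpha(A+E_j)\ge2\Big)\le3k\,(48/49)^{n-2}.$$

*Proof.* (a) Run the method on $A_0=\operatorname{diag}(0,-3,\dots,-3)$. Choose orthonormal vectors $u,v$ orthogonal to $e_1$ and to all $x_j,y_j$, and put $A_1=A_0+24uv^*$.

The span of $u,v$ reduces both $A_0+y_jx_j^*$ and $A_1+y_jx_j^*$. On this span their only eigenvalue is $-3$, and on its orthogonal complement they agree. By the Bauer–Fike theorem and continuity, $A_0+y_jx_j^*$ has an eigenvalue in the closed unit disk. Hence every answer for $A_0$ is also valid for $A_1$. However, $\alpha_\varepsilon(A_0)=1$, while $\alpha_\varepsilon(A_1)=2$ by Example 2.3.

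(b) Let $A=8uv^*$, with $(u,v)$ a uniformly random orthonormal pair. Then $\alpha_\varepsilon(A)=3$. Fix $E$ with $\|E\|\le1$. If $A+E$ has an eigenvalue $z$ with $|z|\ge2$, then

$$1=8\,|v^*(zI-E)^{-1}u|\le4\sum_{p\ge1}2^{-p}|v^*E^pu| .$$

The terms with $p\ge4$ contribute at most $1/2$. Thus $|v^*E^pu|\ge1/7$ for some $p\in\{1,2,3\}$. Given $u$, the vector $v$ is uniform on the unit sphere of a complex space of dimension $n-1$, so each of these three events has probability at most $(1-1/49)^{n-2}$. Sum over the $k$ perturbations and choose a pair $(u,v)$ that does no worse than the average. ∎

Theorem 5.2 makes no claim about perturbation methods that are both adaptive and randomized.

## 6. Local error analysis

Near a maximizer, the eigenvector of $M(\omega)$ supplies the derivative of $f$, and high accuracy is then cheap to obtain. The following hypothesis is used only in this section.

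*Assumption 6.1.* The smallest singular value of $A-z_*I$ is simple, and $z_*$ is not the midpoint of two other rightmost points of $\Lambda_\varepsilon(A)$.

The first condition is also assumed in [GO11]. The second holds automatically if there are at most two rightmost points.

**Lemma 6.2.** *Under Assumption 6.1, there are $r>0$ and an eigenvalue $\mu(\omega)$ of $M(\omega)$, analytic for $|\omega-\omega_*|<r$, with the following property. For real $\omega$ in this disk, $\mu(\omega)$ is real, simple, and the only rightmost eigenvalue. If $(x,y)$ is its eigenvector, then*

$$f'(\omega)=\frac{\operatorname{Im}(y^*x)}{\operatorname{Re}(y^*x)}.\tag{6.1}$$

*Proof.* By (2.1), the eigenspace of $M(\omega_*)$ for $\alpha_\varepsilon$ is spanned by a single pair $(x,y)$ of unit singular vectors.

We have $y^*x>0$. This is [GO11, Lemma 2.7], and here is a short proof. The nonconstant function $\chi(z)=\varepsilon x^*(zI-A)^{-1}y$ satisfies $\chi(z_*)=1$, and $|\chi(z)|\le1$ for $\operatorname{Re}z\ge\alpha_\varepsilon$. If $c\,(z-z_*)^p$ is the leading term of $\chi-1$, then $\operatorname{Re}(c\zeta^p)\le0$ whenever $\operatorname{Re}\zeta\ge0$. This forces $p=1$ and $c<0$. Finally, $c=\chi'(z_*)=-y^*x/\varepsilon$.

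By (2.2), when $\omega$ and $\mu$ are real, the left eigenvector belonging to $(x,y)$ is $(y,x)$. The inner product of the two is $2\operatorname{Re}(y^*x)$. It is nonzero at $\omega_*$, so $\alpha_\varepsilon$ is algebraically simple.

Suppose that $\alpha_\varepsilon+it$, with $t\neq0$ real, were another eigenvalue of $M(\omega_*)$. Lemma 2.1 would give $\sigma(z_*+it)\sigma(z_*-it)\le\varepsilon^2$. Both factors are at least $\varepsilon$, so both points would be rightmost, contrary to the assumption.

Thus $\alpha_\varepsilon$ continues to an analytic eigenvalue $\mu(\omega)$ that remains simple and strictly rightmost near $\omega_*$. For real $\omega$ the spectrum is symmetric about the real axis, by (2.2), so $\mu(\omega)$ is real. The derivative formula for a simple eigenvalue gives

$$\mu'(\omega)=\frac{-i\,y^*x+i\,x^*y}{y^*x+x^*y},$$

which is (6.1). ∎

The curve $f(\omega)+i\omega$ parametrizes the boundary of $\Lambda_\varepsilon(A)$ near $z_*$, so $\kappa=-f''(\omega_*)\ge0$ is the curvature of the boundary there. We apply Newton's method to $f'$, estimating $f''$ by the cubic Hermite interpolation familiar from line searches [NW06, Chapter 3].

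**Algorithm L.** Choose real $\omega_0\ne\omega_1$. Write $f_k=f(\omega_k)$, and compute $f_k'=f'(\omega_k)$ from (6.1).

For $k=1,2,\dots$: stop if $f_k'=0$. Otherwise set $d_k=\omega_k-\omega_{k-1}$ and

$$q_k=\frac{4f_k'+2f_{k-1}'}{d_k}-\frac{6(f_k-f_{k-1})}{d_k^2},\qquad\omega_{k+1}=\omega_k-\frac{f_k'}{q_k}.$$

Each step requires one rightmost eigenvalue and its right eigenvector.

**Theorem 6.3.** *Let $\varepsilon>0$ be arbitrary. Suppose that Assumption 6.1 holds and that $\kappa>0$, and let $r$ be as in Lemma 6.2. If $\omega_0$ and $\omega_1$ lie within $\kappa r^2/400$ of $\omega_*$, then Algorithm L is well defined, can stop only at $\omega_*$, and satisfies*

$$|\omega_k-\omega_*|\le\frac{\kappa r^2}{100}\,2^{-2^k},\qquad0\le\alpha_\varepsilon-f_k\le\kappa(\omega_k-\omega_*)^2 .$$

*Proof.* On the unit disk, define $\varphi(\zeta)=(\mu(\omega_*+r\zeta)-\alpha_\varepsilon)/r$. The algorithm is invariant under this change of variables, so we apply it to $\varphi$, with iterates $\zeta_k=(\omega_k-\omega_*)/r$. We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=-\beta$, where $\beta=\kappa r$.

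By (2.3), $\operatorname{Re}\varphi\le1$. Carathéodory's coefficient inequality therefore bounds every Taylor coefficient of $\varphi$ by $2$ in modulus. Hence $\beta\le4$, and $|\varphi'''|\le13$ and $|\varphi^{(4)}|\le51$ for $|\zeta|\le1/100$.

Put $t_k=100|\zeta_k|/\beta$, and suppose that $t_{k-1},t_k\le1/4$. Then $|\zeta_{k-1}|,|\zeta_k|\le1/100$. The formula for $q_k$ gives the second derivative at $\zeta_k$ exactly for cubic polynomials, so Taylor's theorem yields

$$|q_k-\varphi''(\zeta_k)|\le\Big(\frac26+\frac6{24}\Big)\,51\,(\zeta_k-\zeta_{k-1})^2\le60(\zeta_k^2+\zeta_{k-1}^2).$$

Using $\beta\le4$, we obtain

$$|q_k+\beta|\le14|\zeta_k|+60\zeta_{k-1}^2\le\beta\,(0.14\,t_k+0.024\,t_{k-1}^2)<\beta/2,$$

$$|\varphi'(\zeta_k)+\beta\zeta_k|\le6.5\,\zeta_k^2=0.065\,\beta\,t_k|\zeta_k| .$$

So $|q_k|>\beta/2$, and $\varphi'(\zeta_k)$ vanishes only if $\zeta_k=0$. If $\zeta_k\ne0$, then $\zeta_{k+1}\ne\zeta_k$ and

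$$\zeta_{k+1}=\frac{\zeta_k(q_k+\beta)-(\varphi'(\zeta_k)+\beta\zeta_k)}{q_k}.$$

It follows that

$$t_{k+1}\le t_k(0.41\,t_k+0.048\,t_{k-1}^2)\le t_k\max(t_k,t_{k-1}^2).$$

Since $t_0,t_1\le1/4$, induction gives $t_k\le\min(1/4,2^{-2^k})$. Finally, $|\varphi(\zeta_k)|\le\beta\zeta_k^2/2+13|\zeta_k|^3/6\le\beta\zeta_k^2$, which is the second estimate. ∎

The matrix enters these bounds only through $\kappa$ and $r$, although $r$ may be small. If $\omega_*$ is also the only real maximizer of $f$, then on the event $\mathcal S$ the best midpoints found by Algorithm G converge to it. They therefore eventually provide starting values for Algorithm L.

## 7. The pseudospectral radius

For the radius, the parameter ranges over a circle and no enclosing interval is needed. Define

$$K(\theta)=\begin{pmatrix}e^{-i\theta}A&\varepsilon I\\ \varepsilon I&e^{i\theta}A^*\end{pmatrix},\qquad g(\theta)=\rho(K(\theta)).$$

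This is essentially the matrix of the radial search in [MO05]. Write $\rho_\varepsilon=\rho_\varepsilon(A)>0$, and let $\rho_\varepsilon e^{i\theta_*}$ be a point of $\Lambda_\varepsilon(A)$ of largest modulus.

**Theorem 7.1.** *For every $A$ and every $\varepsilon>0$, the function $g$ has period $\pi$, satisfies $\max_{\theta\in\mathbb R}g(\theta)=g(\theta_*)=\rho_\varepsilon$, and obeys*

$$\int_0^\pi\frac{\log(\rho_\varepsilon/g(\theta))}{\sin^2(\theta-\theta_*)}\,d\theta\le\pi.\tag{7.1}$$

*If $\xi$ is uniformly distributed in $[0,\pi/k)$ and $L=\max_{0\le j<k}g(\xi+j\pi/k)$, then $L\le\rho_\varepsilon$ and*

$$\mathbb E\,\frac{\rho_\varepsilon-L}{\rho_\varepsilon}\le\mathbb E\log\frac{\rho_\varepsilon}{L}\le\frac1k .$$

*Proof.* The matrix $K(\theta+\pi)$ is similar to $-K(\theta)$ through $\operatorname{diag}(I,-I)$, which gives periodicity. Also $JK(\theta)^*J=K(\bar\theta)$ for complex $\theta$.

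The vector $(x,e^{-i\theta}y)$ is an eigenvector of $K(\theta)$ for $\mu$ exactly when (2.1) holds with

$$z_+=\mu e^{i\theta},\qquad z_-=\bar\mu e^{i\bar\theta}.\tag{7.2}$$

Since $|z_\pm|=|\mu|e^{\mp\operatorname{Im}\theta}$, Lemma 2.1 gives $g(\theta)\le\rho_\varepsilon e^{|\operatorname{Im}\theta|}$. Singular vectors at $\rho_\varepsilon e^{i\theta_*}$ show, as before, that $g(\theta_*)=\rho_\varepsilon$.

By Vesentini's theorem, Lemma 3.1 now applies to $u(\zeta)=\log(g(\theta_*+\zeta)/\rho_\varepsilon)$. The identity $\sum_{j\in\mathbb Z}(s+j\pi)^{-2}=1/\sin^2s$ then yields (7.1).

Let $h=\pi/k$ and $\Delta(s)=\min_{0\le j<k}\{-u(s+jh)\}$. This function has period $h$ and satisfies $0\le\Delta\le-u$. Moreover, $\log(\rho_\varepsilon/L)=\Delta(\xi-\theta_*)$. Therefore

$$\pi\ge\int_{\mathbb R}\frac{\Delta(s)}{s^2}\,ds=\int_0^h\frac{k^2\Delta(s)}{\sin^2ks}\,ds\ge k^2h\;\mathbb E\log\frac{\rho_\varepsilon}L=\pi k\;\mathbb E\log\frac{\rho_\varepsilon}L .$$

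The remaining inequality follows from $1-t\le-\log t$. ∎

With $k=1$, the theorem says that the spectral radius at a single random angle has geometric mean between $\rho_\varepsilon/e$ and $\rho_\varepsilon$, whatever the matrix. The random rotation cannot be omitted, however fine the grid.

**Theorem 7.2.** *For every $k\ge1$ and $\gamma\in(0,1)$, there are a nilpotent matrix $A$ and an $\varepsilon>0$ such that $\rho_\varepsilon(A)\ge1$, while $g(j\pi/k)<\gamma$ for all integers $j$.*

*Proof.* Let $F(w)=\frac12\gamma^3w^3\exp(iTw^k)$. Choose $w_0$ with $w_0^k=-i$, and take $T>0$ so large that $|F(w_0)|>2$.

Suppose that $\theta=j\pi/k$ and $|\mu|\ge\gamma$. For the points (7.2), the numbers $z_+^{-k}$ and $z_-^{-k}$ are complex conjugates. The moduli of the two exponentials therefore cancel, and

$$|F(1/z_+)|\,|F(1/z_-)|=\tfrac14\gamma^6|\mu|^{-6}\le\tfrac14 .$$

The Taylor series of $F$ converges uniformly on $|w|\le1/\gamma$. So some Taylor polynomial $p(w)=\sum_{l=0}^{m-1}c_lw^{l+3}$ satisfies $|p(w_0)|>2$, and $|p(1/z_+)|\,|p(1/z_-)|\le1/2$ for all such $\theta$ and $\mu$.

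Let $Z$ be the nilpotent upper Jordan block of order $m$, let $c=(c_0,\dots,c_{m-1})^T$, and set

$$A=\begin{pmatrix}0&Ne_1^T&0\\0&Z&Nc\\0&0&0\end{pmatrix},\qquad\varepsilon=N^{-2}.$$

The upper right entry of $(zI-A)^{-1}$ is $N^2p(1/z)$. All other entries are $O(N)$, uniformly for $|z|\ge\gamma$. Hence $\varepsilon/\sigma(z)\to|p(1/z)|$ uniformly on this set as $N\to\infty$.

For large $N$ we conclude that $1/w_0\in\Lambda_\varepsilon(A)$, so $\rho_\varepsilon(A)\ge1$. We also have $\sigma(z_+)\sigma(z_-)>\varepsilon^2$ for all the pairs above. By Lemma 2.1, no $K(j\pi/k)$ has an eigenvalue of modulus at least $\gamma$. ∎

## 8. Conclusions and future work

Extreme eigenvalues of sparse matrices, the tool chosen in [GO11], are enough to approximate the pseudospectral abscissa and radius globally. With a randomly shifted grid, the number of them needed is independent of the dimension, of $\varepsilon$, and of eigenvalue conditioning. This follows from the sharp inequality (3.2) and its periodic form (7.1).

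We have not tested the algorithms numerically. Their practical value depends on how readily an Arnoldi method finds the extreme eigenvalues of $M(\omega)$ and $K(\theta)$. The global phase is suited to moderate accuracy, and for the abscissa its cost grows with $\ell$, which can be large for discretized differential operators. Two theoretical questions also remain. Theorem 7.2 rules out fixed equally spaced angles, but we do not know whether some other deterministic choice has a guarantee independent of the dimension. Nor do we know whether (3.2) has a counterpart for real perturbations.
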